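\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\begin{document}

\begin{center}
{\bf Finite size corrections at low temperature phase coexistence on dynamical lattices: the $g\ln Q$ law and a limit of the gravitational C-theorem}\\[4mm]
PACS 05.50.+q (lattice theory and statistics), 04.60.Nc (discrete gravity)
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip
The partition function of spin systems on random lattices of fixed genus $g$ and even valence is calculated up to the constant term of its logarithm. For any nearest neighbour interaction with finitely many spin values and constant ground states, at sufficiently low temperature and small fields, it is asymptotically a sum of pure gravity terms, one for each stable phase. Neither solvability nor symmetry is assumed. The Gibbs phase rule follows. When the $Q$ ground states are related by symmetry, the difference $J_g$ between the low and high temperature constant terms equals $g\ln Q+(1-g)J_0$. In this regime Kutasov's torus amplitude counts the stable phases, and it is largest where all of them coexist. Such a maximum does not occur at every transition. For large $Q$, the ferromagnetic Potts model on 4-valent toroidal lattices, with loops allowed, has a second order transition with amplitude $7/24$, against $1/24$ and $1/2$ on its two sides.

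\bigskip

Zamolodchikov's C-theorem \cite{Zam} gives a quantity that decreases along the renormalization group flows of unitary two-dimensional theories. Kutasov \cite{Kut} proposed that in two-dimensional gravity this role is played by the torus partition function at fixed area. For random toroidal lattices with $n$ vertices, this is the amplitude $\Omega$ in
\begin{equation}\label{Omega}
Z_1(n)\sim\Omega\,\mu^n/n .
\end{equation}
His inequality $\Omega(UV)\ge\Omega(IR)$ says that $\Omega$ is at least as large at a critical point as in the surrounding phases. He tested it on flows with central charge $c\le1$, taking the generic infrared limit to be one copy of pure gravity for each minimum of the potential.

Saakian \cite{Saa} asked whether such a maximum accompanies every phase transition. He connected this with a second question: by how much does the constant term of $\ln Z$ jump when a system has to select one of several vacua? He reported $\ln Q$ for models with $Q$ vacua on rigid periodic lattices, and $g\ln2$ for the Ising model on dynamical lattices of genus $g$. He asked for the general rule, and suggested that proportionality to $g$ might require unitarity. In Derrida's model he found no maximum at the multicritical point, and named lack of unitarity or of homogeneity as possible causes.

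On rigid lattices at low temperature the second question is answered by Pirogov--Sinai theory \cite{PS}, through the finite size formula of Borgs and Koteck\'y \cite{BK}. On dynamical lattices, the rigorous asymptotics that we know of concern lattices without matter \cite{BC,Gao} or solvable models, above all the Ising model \cite{Ising}. General multi-matrix models have been controlled at small coupling \cite{GM}, which does not reach the singularity that governs large lattices. Wexler \cite{Wex} developed a low temperature expansion for arbitrary targets, at the physical level of rigour.

We prove a Borgs--Koteck\'y formula for dynamical lattices of even valence and any fixed genus (Theorem~1). It gives the low temperature phase diagram and the general rule for the jump, with no unitarity assumption (Theorem~2). We then answer the first question in the negative for a homogeneous ferromagnet (Theorem~3). Odd valence, nonconstant ground states and the ordering transition itself are not treated.

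\medskip
A \emph{map} is a connected graph cellularly embedded in a closed oriented surface. Loops and multiple edges are allowed. Fix $D$ colours and an even integer $\ell\ge4$. A \emph{weight system} $T$ assigns a complex number $T_{\bf a}$, invariant under rotation, to each word $\bf a$ in the colours whose length $|{\bf a}|$ is even and between $2$ and $\ell$. All other words have weight zero. When the edges of a map are coloured, each vertex $x$ reads a cyclic word ${\bf a}(x)$. Summing over maps $\mathfrak m$ of genus $g$ with $n$ vertices, we put
\begin{equation}\label{Z}
Z_g(n)=\sum_{\mathfrak m}\frac1{|{\rm Aut}\,\mathfrak m|}\sum_{\rm colourings}\ \prod_xT_{{\bf a}(x)},
\qquad F_g(t)=\sum_{n\ge1}Z_g(n)t^n .
\end{equation}
Pure gravity is the case of one colour and 4-valent vertices of weight 1. There \cite{Gao,Eyn}
\begin{equation}\label{pure}
Z_g(n)\sim\tau_g\,12^n\,n^{(5g-7)/2},\qquad \tau_g>0,\qquad\tau_1=1/24 .
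\end{equation}
(Even valence doubles the value $1/48$ used in \cite{Kut}.)

Call $T^0$ \emph{decoupled} if it is nonnegative, vanishes except on constant words $a^{2k}$, and the polynomials
\[
P_a(r)=\sum_k\binom{2k-1}{k}T^0_{a^{2k}}\,r^k
\]
are each zero or of degree at least 2, and not all zero. Colour $a$ alone has growth rate $\mu_a^0=\min_{r>1}P_a(r)/(r-1)$. Let $\mu^0=1/t_0$ be the largest of these rates. The colours attaining it are the \emph{ground colours}, and we number them $1,\dots,Q$.

\begin{theorem}
Let $T^0$ be decoupled. On some ball of complex weight systems centred at $T^0$ there are nowhere vanishing functions $\mu_a$ and $A_a$, $1\le a\le Q$, with the following property. For every $g\ge0$, uniformly in the ball,
\begin{equation}\label{main}
Z_g(n)=\tau_g\,n^{(5g-7)/2}\Big[\sum_{a=1}^QA_a^{\,g-1}\mu_a^n+O_g\big(n^{-1/2}\mu^n\big)\Big],
\qquad \mu=\max_a|\mu_a| .
\end{equation}
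The ball and the functions do not depend on $g$. The $A_a$ are continuous and the $\mu_a$ are $C^1$ in the real sense. If $T$ is obtained from $T^0$ by multiplying the weights of each ground colour $a$ by $e^{\lambda_a}$, with $\lambda_a$ real, then $\mu_a=e^{\lambda_a}\mu^0$.
\end{theorem}

For the proof we rewrite the model as $D$ one-matrix models with a weak coupling between their traces. The critical singularities of all the one-matrix models are kept exactly, and we show that each use of the coupling weakens them.

\medskip
We begin with the representation of the free energy. Let $X_1,\dots,X_D$ be independent $N\times N$ GUE matrices with entries of variance $1/N$, and write $X_{\bf a}$ for the product along a word. Wick's theorem gives, as formal series in $t$,
\begin{equation}\label{wick}
\exp\sum_gN^{2-2g}F_g(t)=\E\exp\Big(Nt\sum_{\bf a}\frac{T_{\bf a}}{|{\bf a}|}\Tr X_{\bf a}\Big).
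\end{equation}
For $k\ge1$ set $m_{a,k}=N^{-1}\Tr X_a^k$ and $p_{a,k}=T^0_{a^k}/k$. Write $\langle p,m\rangle=\sum p_{a,k}m_{a,k}$ and $\epsilon=\sum_{\bf a}|T_{\bf a}-T^0_{\bf a}|$. The \emph{length} of a monomial $\prod_im_{a_i,k_i}$ is $\sum_ik_i$.

The next lemma averages over the eigenvectors, an idea also used in \cite{FG}. Related bounds for unitary integrals are proved in \cite{Buc}. The resulting multi-trace models are coloured versions of Borot's stuffed maps \cite{Bor}.

\begin{lemma}
We have
\begin{equation}\label{multi}
\exp\sum_gN^{2-2g}F_g=\E\exp\sum_{h\ge0}N^{2-2h}\mathcal S_h(t,m),
\end{equation}
where $\mathcal S_0=t\langle p,m\rangle+S_0$ and $\mathcal S_h=S_h$ for $h\ge1$. The coefficient of $t^n$ in $S_h$ vanishes for $n=0$. For $n\ge1$ it is a polynomial in $m$ and $T$, whose monomials in $m$ have even length at most $\ell n$. The absolute values of the coefficients of these monomials sum to at most $C_h(C\epsilon)^n$, with $C$ independent of $h$.
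\end{lemma}

\begin{proof}
Conjugate each $X_a$ in (\ref{wick}) by an independent Haar unitary matrix. The terms from $T^0$ are unchanged and give $N^2t\langle p,m\rangle$. With $T'=T-T^0$, the remaining factor is
\[
\sum_{d\ge0}\frac1{d!}\sum_{\gamma\in\mathfrak S_d}\ \sum_{c:[d]\to[D]}(Nt)^{\#\gamma}\prod_{\text{cycles of }\gamma}T'_{\bf a}\Tr X_{\bf a}.
\]
Here $\#$ counts cycles, and $\bf a$ is the word that $c$ spells along a cycle.

By Weingarten's formula and its monotone expansion \cite{Wg} (see \cite[Theorem 2.6, Proposition 2.14]{Buc}), the unitary average of the product of traces is
\[
\sum(-1)^rN^{\#\varphi+\#\alpha-d-r}\,m_\alpha .
\]
The sum is over factorizations $\gamma=\varphi s_1\cdots s_r\alpha$ in which $\alpha$ and the transpositions $s_i$ preserve $c$, and the larger entries of $s_1,\dots,s_r$ are nondecreasing. The monomial $m_\alpha$ has a factor $m_{a,k}$ for each cycle of $\alpha$ with colour $a$ and length $k$.

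The weights are multiplicative over the orbits of the group generated by these permutations. Monotonicity fixes how the transpositions of different orbits interleave. So the logarithm of the average is the same sum restricted to transitive tuples. For these the Riemann--Hurwitz formula reads
\[
\#\gamma+\#\varphi+\#\alpha-d-r=2-2h,\qquad h\ge0 .
\]
This defines $S_h$. If $\#\gamma=n$, then $d$ is even, $d\le\ell n$ and $r\le n+d+2h$. The sum of $\prod|T'_{\bf a}|$ over $c$ is at most $\epsilon^n$.

It remains to count uncoloured tuples. Draw a vertex for each $i\in[d]$. Draw a vertex for each cycle of $\gamma^{-1}$, $\varphi$ and $\alpha$, joined to its elements in cyclic order, and draw an edge for each transposition. Around $i$, place the edges in the order of the factors of $\gamma^{-1}\varphi s_1\cdots s_r\alpha=1$. This is the usual map of a branched cover \cite[Ch.~1]{LZ}. It has genus $h$ and $3d+r\le5\ell n+2h$ edges.

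This map, with its four vertex types and its labels $1,\dots,d$, determines the tuple. Indeed, transpositions with the same larger entry $i$ are ordered by the rotation at $i$, and the others are ordered by monotonicity. The $d!$ labellings cancel the factor $1/d!$. There are $O_h(13^e)$ rooted maps of genus $h$ with at most $e$ edges \cite{BC}, and each has at most $4^{e+1}$ assignments of types. The bound follows.
\end{proof}

Let $L$ be a large constant, to be chosen from $T^0$ alone. For an array with indices $(a_1,k_1),\dots,(a_j,k_j)$, let $\|\cdot\|_1$ be the sum of the absolute values multiplied by $L^{k_1+\dots+k_j}$. Let $\|\cdot\|_\infty$ be the supremum of the absolute values divided by the same factor. If arrays of the two kinds are contracted along the edges of a bipartite graph, the sum converges absolutely and is at most the product of the norms.

Write $\nabla$ for derivatives in $m$. By Lemma~1 there is $\epsilon_0>0$, independent of $h,i,j$, such that
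\begin{equation}\label{small}
\|\partial_t^i\nabla^jS_h(t,m)\|_1\le C_{h,i,j}\,\epsilon
\qquad(\epsilon\le\epsilon_0,\ \ |t|\le t_0+1,\ \ \|m\|_\infty\le1).
\end{equation}
These arrays are holomorphic in $(t,m,T)$ in the interior of this region.

\medskip
Next we need the asymptotics of the one-matrix model. Define $\Phi_g(q)$, for $q=(q_k)_{k\ge1}$, by
\[
\E\exp\Big(N\sum_kq_k\Tr X^k\Big)=\exp\sum_gN^{2-2g}\Phi_g(q).
\]
For functions of $q$, the symbol $\nabla$ denotes derivatives in $q$. Call $q$ \emph{even} if its odd components vanish. We evaluate only at even $q$, but differentiate in all directions. Put
\begin{equation}\label{U}
U_q(r)=r-\sum_kk\binom{2k}{k}q_{2k}r^k,
\end{equation}
and let $R$ be the root of $U_q(R)=1$ that equals 1 at $q=0$. The following formulas are classical \cite{Eyn}:
\begin{gather}
\partial_{2k}\Phi_0=\binom{2k}{k}\int_0^Rr^kU_q'(r)\,dr,\qquad\partial_{2k-1}\Phi_0=0,\qquad
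\Phi_1=-\tfrac1{12}\ln\big(RU_q'(R)\big),\label{disc}\\
\partial_k\partial_l\Phi_0=R^{(k+l)/2}\sum_{i\ge1}i\binom{k}{(k+i)/2}\binom{l}{(l+i)/2}.\label{cyl}
\end{gather}
Binomial coefficients with noninteger entries are zero. Note that $\|\nabla^2\Phi_0\|_\infty$ is bounded for $|R|<L^2/100$, even where $U_q'(R)=0$.

Below, $U'$ and $U''$ are evaluated at $R$. For an even vector $\dot q$, let $\dot U$ be the derivative of $U_q(r)$ in the direction $\dot q$ at fixed $r=R$.

\begin{lemma}
Let $j\ge1$ and $2g-2+j>0$. At even $q$, the array $\nabla^j\Phi_g$ is given by an expression that is holomorphic in $(q,\sqrt R)$ for $\|q\|_1<\infty$, $0<|R|<L^2/100$ and $U'\ne0$. Suppose also that $U_q(R)=1$ and that $\|q\|_1$, $\|\dot q\|_1$ are bounded. Then
\begin{gather}
\|\nabla^j\Phi_g\|_\infty=O\big(|U'|^{-(5g-5+2j)}\big),\label{bound}\\
\nabla^j\Phi_g[\dot q,\dots,\dot q]=c_{g,j}\frac{(R^2U'')^{3g-3+j}\,\dot U^{\,j}}{(RU')^{5g-5+2j}}+O\big(|U'|^{-(5g-6+2j)}\big),\label{lead}
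\end{gather}
where the $c_{g,j}$ are absolute constants.
\end{lemma}

\begin{proof}
This is the familiar pole count in the moment representation of \cite{Eyn}. We give it in the form needed here. Put $x(z)=\sqrt R\,(z+1/z)$ and $V(x)=x^2/2-\sum q_kx^k$, and define
\[
M(x)=\frac1{2\pi i}\oint_{|x'|=L/2}\frac{V'(x')\,dx'}{(x'-x)\sqrt{x'^2-4R}},\qquad Y(z)=R\,M(x(z)).
\]
The topological recursion for maps \cite{Eyn} states that
\begin{equation}\label{extract}
\partial_{k_1}\cdots\partial_{k_j}\Phi_g=\frac1{(2\pi i)^j}\oint_{|z_i|=2}\omega_{g,j}(z_1,\dots,z_j)\prod_ix(z_i)^{k_i}.
\end{equation}
Here $\omega_{0,2}=dz_1dz_2/(z_1-z_2)^2$, and with $J=(z_2,\dots,z_j)$,
\begin{gather*}
\omega_{g,j}(z_1,J)=\sum_\pm\mathop{\rm Res}_{z=\pm1}K(z_1,z)\Big[\omega_{g-1,j+1}(z,1/z,J)+\sum\omega_{h,|I|+1}(z,I)\,\omega_{g-h,j-|I|}(1/z,J\setminus I)\Big],\\
K(z_1,z)=-\frac12\Big(\frac{dz_1}{z_1-z}-\frac{dz_1}{z_1-1/z}\Big)\frac{z}{Y(z)(z-1/z)^2\,dz}.
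\end{gather*}
The inner sum is over $0\le h\le g$ and $I\subset J$, and omits terms containing $\omega_{0,1}$.

Since $M$ is even, $Y(\pm e^\zeta)=\sum_iy_i\zeta^{2i}$ with the same coefficients for both signs. Each $y_i$ is holomorphic and bounded under our assumptions. A term $x^{2k-1}$ of $V'$ contributes $\sum_{i<k}\binom{2i}{i}R^ix^{2k-2-2i}$ to $M$ and $\binom{2k-1}{k}r^k$ to $U_q$. Comparing the two at $x=2\sqrt R$ gives
\[
y_0=RU',\qquad y_1=\tfrac23R^2U''.
\]

For $i\ge1$ let $\xi_i^\pm(z)$ be the coefficient of $\zeta^i$ in $dz/(z\mp e^\zeta)$. Its only pole is at $\pm1$, of order $i+1$. Give $\xi_i^\pm$ degree $i-1$ and $y_i/y_0$ degree $2i$. We claim that $y_0^{2g-2+j}\omega_{g,j}$ is a linear combination, with absolute coefficients, of terms
\[
(\text{monomial in }y_1/y_0,\ y_2/y_0,\dots)\times\xi^\pm_{i_1}(z_1)\cdots\xi^\pm_{i_j}(z_j)
\]
of degree at most $6g-6+2j$.

To prove this by induction, expand at $z=\pm e^\zeta$ and give $\zeta^{-1}$ degree 1. Then $y_0K$ has degree at most 1. Substituting $z$ or $1/z$ into a form $\xi$ raises the degree by at most 2. Also, $\omega_{0,2}(z^{\pm1},z_i)$ and $\omega_{0,2}(z,1/z)$ have degrees at most 0 and 2, as if $\omega_{0,2}$ had degree $-2$. Hence the bracket, multiplied by $y_0^{2g-3+j}$, has degree at most $6g-6+2j$. Taking the residue lowers the degree by 1, which proves the claim.

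A term therefore contains at most $3g-3+j$ factors $y_i/y_0$. Equality holds only if all of them are $y_1/y_0$ and all the forms are $\xi_1^\pm$. In (\ref{extract}) we have $|x(z_i)|\le L/4$, and $|R|$ is bounded below because $U_q(0)=0$. This gives (\ref{bound}). Finally,
\[
\frac1{2\pi i}\oint x^{2k}\xi_1^\pm=k\binom{2k}{k}R^k
\]
for both signs. Each $\xi_1^\pm$ contracted with $\dot q$ thus gives $-\dot U$, and (\ref{lead}) follows.
\end{proof}

\medskip
We now restore the coupling. Let $q=(q_a)_{a\le D}$ and $\Psi_g(q)=\sum_a\Phi_g(q_a)$. Applying $N^{-2}\nabla$ to $\E e^{N^2\langle q,m\rangle}$ inserts a factor $m$. By (\ref{multi}) and the Leibniz rule, $F_g$ is therefore a sum over connected bipartite multigraphs, each divided by its number of automorphisms. The rules are as follows.
\begin{itemize}
\item Each vertex has a genus label $h\ge0$. With $j$ edges, it carries $\nabla^j\Psi_h(0)$ if it is black and $\nabla^j\mathcal S_h(t,0)$ if it is white.
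\item Indices are contracted along the edges.
\item The genus $g$ is the sum of the labels plus the number of independent cycles.
\end{itemize}
For fixed $g$ the sum is finite at each order in $t$. The rooted trees with all labels zero sum to the unique formal solution $q(t),m(t)$ of
\begin{equation}\label{planar}
q=tp+\nabla S_0(t,m),\qquad m=\nabla\Psi_0(q).
\end{equation}
This solution is even, because all monomials of $S_0$ have even length. Let $R_a(t)$ be the root $R$ belonging to $q_a(t)$. From now on a dot means $d/dt$.

\begin{lemma}
For suitable $L$ and small $\epsilon$ there are continuous functions $\mu_a,b_a,\kappa_a$ of $T$, for $a\le Q$, with the following properties. They are positive at $T^0$, and the $\mu_a$ are $C^1$. The series $q$, $m$, $R_a$ are holomorphic in the disc $|t|<1/\mu$, where $\mu=\max_a|\mu_a|$. Uniformly in this disc and in $T$, the norms $\|q\|_1$ and $\|\dot q\|_1$ are bounded, $\|m\|_\infty\le1/2$, and $|R_a|<L^2/100$.

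For a colour $a>Q$, $|U'|$ is bounded below. For $a\le Q$, with $u_a=\sqrt{1-\mu_at}$, the ratio $|U'/u_a|$ is bounded below and
\begin{equation}\label{local}
RU'=2\sqrt{\kappa_ab_a}\,u_a+O(u_a^2),\qquad R^2U''=-2\kappa_a+O(u_a),\qquad\dot U=-b_a\mu_a+O(u_a).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The decoupled solution.} At $q_a=tp_a$ the equation for $R$ is $R=1+tP_a(R)$. For $P_a\neq0$, its solution has nonnegative coefficients and radius of convergence $1/\mu_a^0$. At that radius it converges to a point $r_a>1$ where $tP_a'(r_a)=1$ \cite[Ch.~IV]{FS}. The series $tP_a'(R(t))$ has nonnegative coefficients and a positive linear term. So on $|t|\le t_0$, the function $U'=1-tP_a'(R)$ vanishes only when $a\le Q$ and $t=t_0$.

Choose $L$ so large that $|R|<L^2/200$ and $\|\nabla\Phi_0\|_\infty\le1/4$ on all the sets $\Gamma_a=\{tp_a:|t|\le t_0\}$. Near each point of $\Gamma_a$ where $U'\ne0$, both $R$ and $\nabla\Phi_0$ are holomorphic functions of even $q$.

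\emph{The critical point.} Let $a\le Q$ and let $q$ be even and close to $t_0p_a$. Then $U_q$ has a nondegenerate critical point $r_c(q)$ near $r_a$. Put
\[
\delta(q)=U_q(r_c)-1,\qquad\kappa(q)=-\tfrac12r_c^2U_q''(r_c).
\]
We have $\kappa(t_0p_a)>0$ and $\delta(tp_a)=(r_a-1)(1-t/t_0)+O(|t-t_0|^2)$. There is a holomorphic coordinate $w$ with
\begin{equation}\label{morse}
U_q(r)=1+\delta-w^2,\qquad r=r_c\big(1-w/\sqrt\kappa+O(w^2)\big).
\end{equation}
The root $R$ corresponds to $w=\sqrt\delta$.

Let ${\sf m}(q,w)$ be the expression (\ref{disc}) for $\nabla\Phi_0$, with upper limit $r(q,w)$. Then $\partial_w{\sf m}_{2k}=-2w\binom{2k}{k}r^k$, so $\sf m$ has no term linear in $w$. Hence
\[
\nabla\Phi_0={\sf m}^+(q)+\delta^{3/2}\,{\sf m}^-(q),
\]
with ${\sf m}^\pm$ holomorphic.

\emph{Truncation.} We remove the cut of $\delta^{3/2}$, in the spirit of Zahradn\'\i k's truncated free energies \cite{PS}. Replace $\delta^{3/2}$ by $\psi(\arg\delta)\,\delta^{3/2}$, where $\psi$ is smooth, equals 1 on $[-3\pi/4,3\pi/4]$ and vanishes near $\pm\pi$. At points of $\Gamma_a$ close to $t_0p_a$ and different from it, $|\arg\delta|<2\pi/3$. So nothing changes near these points, and the local definitions glue together. We obtain a function $\tilde m(q)$ on a uniform neighbourhood of $\prod_a\Gamma_a$. It satisfies $\|\tilde m\|_\infty\le1/2$, and its real derivative is bounded and $\frac12$-H\"older continuous.

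By (\ref{small}), for small $\epsilon$ the equation
\[
q=tp+\nabla S_0(t,\tilde m(q))
\]
is solved by contraction for all $|t|<t_0+\eta$, with $\eta>0$ fixed. The solution is $C^1$ in $(t,T)$. Both $q-tp$ and its real $t$-derivative are $O(\epsilon)$. Differentiating the equation shows that this derivative is $\frac12$-H\"older in $t$, uniformly in $T$.

\emph{The singular points.} Let $B$ be a small fixed disc centred at $t_0$, and put $\delta_a(t)=\delta(q_a(t))$. On $B$, the real differential of $\delta_a$ is as close as we wish to multiplication by $-(r_a-1)/t_0$. So $\delta_a$ has a unique zero $t_a=t_0+O(\epsilon)$ in $B$, and $t_a$ is $C^1$ in $T$. Moreover $\delta_a(t)/(1-t/t_a)$ is uniformly close to $r_a-1$ on $B$. With $\partial_t$ the Wirtinger derivative, set
\[
\mu_a=1/t_a,\qquad b_a=-t_a\,\partial_t\delta_a(t_a),\qquad\kappa_a=\kappa(q_a(t_a)).
\]

Let $|t|<1/\mu$. Then ${\rm Re}(1-\mu_at)>0$ for all $a\le Q$. If $t\in B$, it follows that $\delta_a\ne0$ and $|\arg\delta_a|<2\pi/3$. If $t\notin B$, each $q_a(t)$ is within $O(\epsilon)$ of a fixed compact part of $\Gamma_a$ on which $U'\ne0$. In both cases the truncation is inactive near $q(t)$. Thus $q(t)$ is holomorphic in the disc, and its Taylor series is the solution of (\ref{planar}).

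For $t\in B$ in this disc, H\"older continuity gives
\[
\dot\delta_a=-b_a\mu_a+O(u_a),\qquad\delta_a=b_au_a^2+O(u_a^3).
\]
By (\ref{morse}), $RU'=2\sqrt\kappa\,w+O(w^2)$, $R^2U''=-2\kappa+O(w)$ and $\dot U=\dot\delta_a+O(w)$. This proves (\ref{local}) and the lower bound on $|U'/u_a|$ in $B$. Outside $B$ they are immediate, since $|u_a|$ and $|U'|$ are bounded above and below there.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Differentiate the graph sum for $F_g$ five times in $t$. Draw each derivative as a numbered leg on a white vertex, and count legs in the valence.

Repeatedly delete vertices of genus 0 and valence 1. The original graph is recovered uniquely by attaching rooted trees to what remains. By Taylor's formula, summing these trees shifts the arguments of the remaining vertices to $q(t)$ and $m(t)$.

Call a remaining vertex of genus $h$ and valence $j$ \emph{essential} if $2h-2+j>0$. These numbers sum to $2g+3$. The other vertices have genus 0 and valence 2. They form chains that join two essential vertices or lead to a leg. Replacing the chains by edges and legs leaves one of finitely many reduced graphs.

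The sums over the lengths of the chains are geometric series in $\nabla^2\Psi_0\,\nabla^2S_0$. They converge uniformly in $|t|<1/\mu$, by (\ref{small}) and (\ref{cyl}). The chains from a black vertex to a leg sum to
\[
(1-\nabla^2S_0\,\nabla^2\Psi_0)^{-1}\,\partial_t\nabla\mathcal S_0=\dot q .
\]
By Lemmas 2 and 3, each reduced graph is holomorphic in $|t|<1/\mu$. Hence so is $F_g$.

Let $u=\min_{a\le Q}|u_a|$. An essential black vertex is $O(u^{-(5h-5+2j)})$, and a white one is $O(1)$. The number $5h-5+2j$ is positive at every essential vertex. For a reduced graph with $e$ internal edges, Euler's relation gives
\[
\sum_{\rm vertices}(5h-5+2j)=5g+5-e .
\]
So every reduced graph is $O(u^{-5g-4})$, except the one consisting of a single black vertex with five legs. That graph gives $\sum_a\nabla^5\Phi_g(q_a)[\dot q_a,\dots,\dot q_a]$, and the colours $a>Q$ contribute $O(1)$ to it.

Insert (\ref{local}) into (\ref{lead}), and put $\nu=(5g+5)/2$. We obtain
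\begin{equation}\label{five}
F_g^{(5)}(t)=c_g\sum_{a\le Q}\frac{A_a^{\,g-1}\mu_a^5}{(1-\mu_at)^{\nu}}+O\Big(\sum_{a\le Q}|1-\mu_at|^{-\nu+1/2}\Big),
\qquad A_a=\kappa_a^{1/2}b_a^{-5/2},
\end{equation}
where $c_g$ is an absolute constant.

The error term is holomorphic in the disc. Apply Cauchy's formula on the circle $|t|=(1-1/n)/\mu$. Since $\nu-1/2\ge2$, the coefficient of $t^{n-5}$ in the error is $O(n^{\nu-3/2}\mu^n)$. On the left of (\ref{five}) this coefficient is $n(n-1)\cdots(n-4)Z_g(n)$. This gives (\ref{main}) with $c_g/\Gamma(\nu)$ in place of $\tau_g$. For pure gravity $\kappa_1=b_1=1$ and $\mu_1=12$, so (\ref{pure}) identifies the constant as $\tau_g$.

Finally, if $T$ is supported on constant words, the unitary average in Lemma~1 has no effect. For the rescaled weights in the theorem we thus have $q_a=te^{\lambda_a}p_a$, and hence $t_a=e^{-\lambda_a}t_0$.
\end{proof}

\medskip
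We turn to the boundaries between the low temperature phases of a spin system. Let $H$ be a real symmetric $D\times D$ matrix with $H(a,a)=0$ for $1\le a\le Q$ and all other entries positive. Place spins $\sigma_x\in\{1,\dots,D\}$ on the vertices of $\ell$-valent maps. Let $Z_g(n)$ be the sum over maps, divided by automorphisms as in (\ref{Z}), of
\[
\sum_\sigma\ \prod_{{\rm edges}\ xy}e^{-\beta H(\sigma_x,\sigma_y)}\prod_xe^{\lambda_{\sigma_x}} .
\]
The fields are $\lambda=(\lambda_1,\dots,\lambda_Q)\in\mathbb R^Q$, and $\lambda_a=0$ for $a>Q$. The matrix $W=(e^{-\beta H(a,b)})$ need not be positive semidefinite.

\begin{theorem}
There are $\beta_0,\eta>0$, depending only on $H$ and $\ell$, such that (\ref{main}) holds for $\beta\ge\beta_0$ and $|\lambda|<\eta$. Let $\Sigma=\{a:|\mu_a|=\mu\}$ be the set of stable phases. Then $\mu_a$ and $A_a$ are positive for $a\in\Sigma$, and the following hold.
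\begin{enumerate}
\item[(i)] For fixed $\beta$, each nonempty subset of $\{1,\dots,Q\}$ is the set $\Sigma$ on a nonempty $C^1$ manifold of fields, of codimension $|\Sigma|-1$.
\item[(ii)] In genus $g$, the vector of fractions of vertices with spins $1,\dots,Q$ converges in law as $n\to\infty$. The limit has one atom for each $a\in\Sigma$, close to the $a$-th basis vector, with mass
\[
\pi_g(a)=A_a^{\,g-1}\Big/\sum_{b\in\Sigma}A_b^{\,g-1}.
\]
\item[(iii)] The torus amplitude is $\Omega=|\Sigma|/24$. It is upper semicontinuous in $(\beta,\lambda)$ and largest where all $Q$ phases coexist.
\item[(iv)] In this region, and also for $\lambda=0$ and all sufficiently small $\beta\ge0$,
\[
\ln Z_g(n)=n\ln\mu+\tfrac{5g-7}2\ln n+f_g+O(n^{-1/2}).
\]
Let $J_g$ be $f_g$ at such a low temperature point minus $f_g$ at such a high temperature point. Then
\begin{equation}\label{jump}
J_g+(g-1)J_0=\ln\sum_{a\in\Sigma}\pi_0(a)^{1-g}\ \ge\ g\ln|\Sigma| .
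\end{equation}
If $\lambda=0$ and the symmetries of $H$ act transitively on $\{1,\dots,Q\}$, then
\[
J_g=g\ln Q+(1-g)J_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $W=GG^{\sf T}$, with $G$ possibly complex, then summing over edge colours shows that the spin system is the model (\ref{Z}) with
\[
T_{a_1\dots a_\ell}=\sum_\sigma e^{\lambda_\sigma}G_{\sigma a_1}\cdots G_{\sigma a_\ell}.
\]
Take $G=W^{1/2}$, with $\sqrt{-x}=i\sqrt x$ on negative eigenvalues. This root is continuous on real symmetric matrices.

As $\beta\to\infty$, $G$ tends to the projection onto the first $Q$ coordinates. So $T$ tends, in $C^1$ as a function of $\lambda$, to the decoupled system with weights $e^{\lambda_a}$ on the words $a^\ell$, $a\le Q$. Theorem~1 applies. The map $\lambda\mapsto(\ln|\mu_a/\mu^0|)_{a\le Q}$ tends to the identity in $C^1$. For large $\beta$ it is therefore a diffeomorphism onto a neighbourhood of 0. In these coordinates $\Sigma$ is the set of largest components, which proves (i).

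On the open set where $\Sigma=\{a\}$, we have $Z_0(n)\sim\tau_0A_a^{-1}\mu_a^nn^{-7/2}$ and $Z_0(n)>0$. This forces $\mu_a>0$ and $A_a>0$, so $\rho_a=\nabla_\lambda\ln\mu_a$ is real there. Every point with $a\in\Sigma$ is a limit of such points, and these properties extend to it by continuity.

By the uniformity in Theorem~1, for $\theta\in\mathbb R^Q$,
\[
\frac{Z_g(n;\lambda+\theta/n)}{Z_g(n;\lambda)}\longrightarrow\sum_{a\in\Sigma}\pi_g(a)\,e^{\theta\cdot\rho_a}.
\]
The left side is the Laplace transform of the vector of fractions. Since $\rho_a$ tends to the $a$-th basis vector as $\beta\to\infty$, this proves (ii). Statement (iii) is (\ref{main}) with $g=1$, together with the continuity of the $\mu_a$.

At high temperature take $G=W^{1/2}O$, where $O$ is orthogonal with first column $D^{-1/2}(1,\dots,1)^{\sf T}$. As $\beta\to0$, $T$ tends to the decoupled system with the single weight $D$ on the word $1^\ell$. Theorem~1 applies with one term. Its amplitude $A'$ and its growth rate are positive, as before. Hence
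\[
J_g=\ln\sum_{a\in\Sigma}A_a^{\,g-1}-(g-1)\ln A' .
\]
This gives the equality in (\ref{jump}). The inequality follows from the convexity of $x^{1-g}$. In the symmetric case the limit law in (ii) is invariant under the symmetries. So all $Q$ phases are stable and $\pi_0$ is uniform.
\end{proof}

The term $(1-g)J_0$ is proportional to the Euler characteristic, and it is removed by a temperature dependent rescaling of $N$. After this rescaling, the cost of selecting one of $Q$ symmetric vacua is $g\ln Q$. Without symmetry it is $g$ times the R\'enyi entropy of order $1-g$ of the phase probabilities on the sphere. On the torus all stable phases have equal weight, and the cost is $\ln|\Sigma|$ with no rescaling.

\medskip
It remains to examine a critical point at which the chain sums used above diverge. Divergences of this type are known from the double-trace model \cite{DDSW}, and from Wexler's analysis of the planar Potts model at large $Q$ \cite{Wex}. Consider the $Q$-state Potts model on 4-valent maps, with weight
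\[
Q^{-n}\sum_\sigma\ \prod_{{\rm edges}\ xy}\big(1+v\,\delta_{\sigma_x\sigma_y}\big),\qquad v=e^\beta-1>0 .
\]
It is homogeneous and ferromagnetic, and its edge matrix is positive definite.

\begin{theorem}
There is an open interval $I$ containing $\ln13$ such that, for every sufficiently large $Q$, the asymptotics (\ref{Omega}) hold for all $\beta\in I$, with
\[
\Omega=\begin{cases}1/24,&\beta<\beta_Q,\\ 7/24,&\beta=\beta_Q,\\ 1/2,&\beta>\beta_Q.\end{cases}
\]
Here $\beta_Q\in I$ tends to $\ln13$ as $Q\to\infty$. The rate $\mu(\beta)$ is $C^1$, and it is analytic except at $\beta_Q$, where its second derivative jumps. There is also $c_Q>0$ such that, for fixed $y\ge0$ and $\beta=\beta_Q+y/(c_Q\sqrt n)$,
\begin{equation}\label{cross}
nZ_1(n)\,\mu(\beta)^{-n}\longrightarrow\frac{e^{-y^2}}{24}+\frac{1+{\rm erf}\,y}{4}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Cluster representation.} Expanding the product gives a sum over subsets of edges. A subset with $e$ edges and $k$ components has weight $v^eQ^{k-n}$. Regard the edges outside the subset as Wick contractions of a single GUE matrix. A component of the subset is then a ribbon graph with legs. Suppose it has $n$ vertices, $e$ edges and genus $h$, and that its faces contain $k_1,k_2,\dots$ legs. It contributes
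\[
N^{2-2h}\,t^nv^eQ^{1-n}\prod_im_{k_i}\big/|{\rm Aut}|\qquad(m_0=1)
\]
to the exponent in (\ref{multi}). The components with one vertex contribute $tv^2/4$ to $\mathcal S_1$ and
\[
t\big(m_4/4+vm_2+vm_1^2/2+v^2/2\big)
\]
to $\mathcal S_0$. For $n\ge2$ we have $Q^{1-n}\le Q^{-n/2}$. By \cite{BC}, the coefficients at order $t^n$ then have absolute sum at most $C_h(CQ^{-1/2})^n$, for bounded complex $v$. All lengths are even and at most $4n$.

Take $\langle p,m\rangle=m_4/4+12m_2$. Then $P(r)=24r+3r^2$, $t_0=1/48$ and $R(t_0)=4$. Write
\[
\mathcal S_0=t\langle p,m\rangle+\tfrac12tv\,m_1^2+S_0 .
\]
This $S_0$ satisfies (\ref{small}) for $j\ge1$, with $\epsilon=|v-12|+Q^{-1/2}$. The term in $m_1^2$ has zero gradient when the odd moments vanish. So (\ref{planar}) is unchanged, and the proof of Lemma~3 applies with one colour. Denote the singular point by $t_c(v)$.

\emph{The torus.} A graph of genus one is either a tree with one vertex of genus one, or has one cycle and all labels zero. Summing these graphs gives
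\[
F_1=\Phi_1(q)+\mathcal S_1(t,m)-\tfrac12\ln\det\big(1-\nabla^2\Phi_0\,\nabla^2\mathcal S_0\big),
\]
where the last term is defined by its trace series. We separate the rank one contribution of $m_1^2$:
\begin{gather}
F_1=-\tfrac1{12}\ln(RU')-\tfrac12\ln\Delta+\mathcal S_1-\tfrac12\ln\det\big(1-\nabla^2\Phi_0\,\nabla^2S_0\big),\label{torus}\\
\Delta=1-tv\big[(1-\nabla^2\Phi_0\,\nabla^2S_0)^{-1}\nabla^2\Phi_0\big]_{11}=1-tvR+O(\epsilon).\notag
\end{gather}
The trace series in (\ref{torus}) converges uniformly, by (\ref{small}) and (\ref{cyl}).

\emph{The zero of $\Delta$.} Near $t_0$, solve the holomorphic system
\[
q=tp+\nabla S_0\big(t,{\sf m}(q,w)\big),\qquad\delta(q)=w^2
\]
for $(q,t)$ in terms of $(w,v)$. By the implicit function theorem, the solution is holomorphic in a neighbourhood of $(0,12)$ that does not depend on large $Q$. It is real for real arguments, and it converges uniformly as $Q\to\infty$.

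Since $\sf m$ has no term linear in $w$, neither has $(q,t)$. Thus $1-t/t_c=w^2/b+O(w^3)$ with $b>0$, and $u=\sqrt{1-t/t_c}$ can replace $w$ as a coordinate. The function $\Delta$ and the last two terms of (\ref{torus}) are holomorphic in $(u,v)$. So is $RU'/u$, and it does not vanish.

At $Q=\infty$ we have $R=1+2tvR+3tR^2$ and $\Delta=1-tvR$. At $t=t_c$ put $a=1-2t_cv$. Then $a^2=12t_c$ and $R=2/a$, so
\[
va^2=6(1-a),\qquad\Delta|_{u=0}=2-1/a .
\]
At $(u,v)=(0,12)$ this gives $a=1/2$, $\Delta=0$ and $\partial_v\Delta<0$. Also $\partial_u\Delta>0$ there, by (\ref{morse}). For $v=12$, the series $tvR$ has nonnegative coefficients and a positive linear term. So $\Delta$ has no other zero in $|t|\le t_0$.

Now let $v$ lie in a small fixed interval around 12, and let $Q$ be large. Near $u=0$, $\Delta$ equals $u-u_*(v)$ times a nonvanishing holomorphic function. The function $u_*$ is real analytic, $u_*'>0$, and $u_*$ vanishes at a single point $v_Q$, which tends to 12. Away from $t_0$, the solution of (\ref{planar}) is holomorphic on a fixed neighbourhood of the disc $|t|\le t_0$, and $U'$ and $\Delta$ are bounded away from zero there.

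\emph{Coefficients.} Put $x=t/t_c$ and $x_*=1-u_*^2$. Differentiating (\ref{torus}) gives
\[
tF_1'(t)=\frac1{24u^2}+\frac{x_*}{4u(u-u_*)}+O(1/|u|).
\]
The remainder is holomorphic in a disc $|x|<1+\eta$ slit along $[1,1+\eta)$, and the estimate is uniform in $v$. Its $n$-th coefficient in $x$ is therefore $O(n^{-1/2})$, by the transfer theorem \cite[Theorem VI.3]{FS}. Since
\[
\frac1{u(u-u_*)}=\frac{1+u_*(1-x)^{-1/2}}{x_*-x},
\]
we obtain, uniformly in $v$,
\begin{equation}\label{exact}
nZ_1(n)\,t_c^n=\frac1{24}+\frac{x_*^{-n}}4\Big[1+u_*\sum_{k=0}^n\binom{2k}{k}\Big(\frac{x_*}4\Big)^k\Big]+O(n^{-1/2}).
\end{equation}

For $u_*\ne0$, the sum extended to all $k$ equals $1/|u_*|$. There are three cases.
\begin{itemize}
\item If $u_*<0$, the bracket is $O(x_*^nn^{-1/2})$. So $\mu=1/t_c$ and $\Omega=1/24$.
\item If $u_*=0$, the bracket is 1. So $\mu=1/t_c$ and $\Omega=7/24$.
\item If $u_*>0$, the bracket tends to 2. So $\mu=1/(t_cx_*)$ and $\Omega=1/2$.
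\end{itemize}
Put $\beta_Q=\ln(1+v_Q)$, and let $c_Q=du_*/d\beta$ at $\beta_Q$. The extra term $-\ln(1-u_*^2)$ in $\ln\mu$ produces the jump of the second derivative. If $u_*\sqrt n\to y\ge0$, then $x_*^n\to e^{-y^2}$, and the bracket tends to
\[
1+\int_0^{y^2}(\pi s)^{-1/2}e^{-s}\,ds=1+{\rm erf}\,y .
\]
This proves (\ref{cross}).
\end{proof}

In (\ref{cross}), $y^2$ is the area in units of the scale set by $\beta-\beta_Q$. The amplitude goes from $7/24$ at small area to $1/2$ at large area, so $\Omega(UV)<\Omega(IR)$ along this flow.

The transition is driven by the loops of the lattice and is not the ordering transition. It also depends on the topology. The sum over trees gives $F_0'=\partial_t\mathcal S_0(t,m(t))$, which is holomorphic for $|t|<t_c$. So for $\beta\in I$ above $\beta_Q$, the torus has a strictly larger growth rate than the sphere. The example does not contradict Kutasov's inequality for the stable theories with $c\le1$ considered in \cite{Kut}.

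Thus the torus amplitude is maximal at the low temperature coexistence points of Theorem~2, where it counts phases. Homogeneity and a positive definite ferromagnetic interaction do not suffice to make it maximal at every transition.

\end{document}
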